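# Optimal Finite Sample Inference for a Coefficient of the Maximum Score Estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosen and Ura gave a test for the parameter of Manski's binary response model that controls size at every sample size, conditional on the covariates. We construct tests with this guarantee whose precision is of optimal order in both the sample size $n$ and the number of covariates $K$. The main test requires independent errors and uses a moment inequality that is quadratic in the outcomes. In regular designs with $K\le n^{1/4}$, it gives an interval of length $O_p(K^{7/30}n^{-1/3})$ for any prespecified coefficient. No valid procedure has a smaller order, even when the data come from a Gaussian probit. By contrast, every procedure that is valid when only the signs of the errors are independent, including that of Rosen and Ura, needs length of order $K^{1/3}n^{-1/3}$. We attain that bound under their assumptions as well. For arbitrary covariates, both tests detect violations of the model's moment inequalities of order $\sqrt{K/n}$, which is the minimax rate.

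JEL classification: C12, C14.

Keywords: Finite sample inference, Maximum score estimation, Moment inequalities, Subvector inference.

## 1 Introduction

Manski (1975, 1985) showed that a binary choice model can be estimated without specifying its error distribution. In his model
$$Y=1\{X\beta+U\ge 0\},$$
where $X$ is a row vector of $K$ covariates, and the only restriction on the error is
$$\mathrm{median}(U\mid X)=0 .$$

Most of the theory of inference for this model is asymptotic. Kim and Pollard (1990) found the cube root limit of the maximum score estimator, Horowitz (1992) obtained a normal limit by smoothing, and Cattaneo, Jansson and Nagasawa (2020) gave a valid bootstrap. Mukherjee, Banerjee and Ritov (2021) let $K$ grow and obtained the minimax estimation rate $(K/n)^{1/3}$ under a margin condition.

Rosen and Ura (2025), henceforth RU, gave the first finite sample method. (We cite their results by the numbering of the arXiv version.) Their Theorem 3 states that a test of $\beta=b$ based on linear moment inequalities has conditional size at most $\alpha$ whenever the signs of the errors are independent and fair given the covariates. Their Theorem 5 bounds its power when the errors themselves are independent. An interval for one coefficient is obtained by inverting the test and projecting. These results leave open how short such an interval can be.

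This paper answers that question, in order of magnitude, and gives tests that attain the answer. The optimal orders in regular designs with $K\le n^{1/4}$ are as follows.

| Finite sample coverage required under | Diameter of the confidence set | Length of the interval for one coefficient |
|---|---|---|
| independent error signs | $K^{1/3}n^{-1/3}$ | $K^{1/3}n^{-1/3}$ |
| independent errors | $K^{1/3}n^{-1/3}$ | $K^{7/30}n^{-1/3}$ |

The first row applies to the RU test with any choice of instruments. The second row covers random sampling with arbitrary heteroskedasticity. In that setting our interval is shorter, by a factor of order $K^{1/10}$, than that of any test satisfying RU's size control theorem. Regularity is used only to evaluate length. Coverage requires neither point identification nor any condition on the covariates or on $K$.

The gain comes from a new observable implication. The median restriction determines the sign of each conditional mean $\mathbb E[2Y_i-1\mid X_1,\dots,X_n]$. Under the null hypothesis its absolute value can therefore be estimated without bias from one observation. This yields a finite sample upper confidence bound for the norm of a vector of nuisance moments, with error growing like $K^{1/4}$ instead of $K^{1/2}$.

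Apart from RU, the closest papers are the following two. Takatsu and Kuchibhotla (2025) use sample splitting to build honest confidence sets for the whole vector in growing dimension, and bound their diameter. Horowitz and Lee (2025) use linear programming to obtain finite sample intervals for linear combinations of $\beta$ with discrete covariates. To our knowledge the optimal length for a single coefficient has not been determined before. Asymptotic improvements on projection in moment inequality models are due to Bugni, Canay and Shi (2017) and Kaido, Molinari and Stoye (2019).

Several of our tools are borrowed.

- Domination by Rademacher variables is RU's argument. Related ideas appear in Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009).
- Estimating a squared norm to gain a fourth root of the dimension is the idea behind the confidence balls of Li (1989) and Robins and van der Vaart (2006).
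- Requiring coverage over a large model while measuring length on a smaller one follows Cai and Low (2004) and Armstrong and Kolesár (2018).
- The lower bounds use the second moment method (Ingster and Suslina, 2003) and moment matching along a hidden direction (Diakonikolas, Kane and Stewart, 2017; Diakonikolas and Kane, 2022). One step adapts a replica argument from the analysis of the perceptron in Talagrand (2011).

Section 2 gives the model and the quadratic moment inequality. Section 3 defines the tests and states their size and power. Section 4 gives the matching lower bounds, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Model and Moment Restrictions

### 2.1 Model

Let $K\ge2$ and $n\ge3$. Write $X_i=(X_{i1},W_i')$ and normalize $\beta=(1,\theta_0')'$, with $\theta_0\in\mathbb R^{K-1}$. A hypothesis with first coefficient $-1$ is tested by reversing the sign of $X_{i1}$. Put $\mathcal X_n=(X_1,\dots,X_n)$ and
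$$T_i(\theta)=X_{i1}+W_i'\theta,\qquad T_i=T_i(\theta_0),\qquad s_i(\theta)=\operatorname{sgn}T_i(\theta),$$
where $\operatorname{sgn}0=0$. The first two assumptions are those of RU.

**Assumption 1.** $Y_i=1\{T_i+U_i\ge0\}$ for every $i$. Given $\mathcal X_n$, the indicators $1\{U_i\ge0\}$ are independent, each with mean $1/2$.

**Assumption 2.** Given $\mathcal X_n$, the errors $U_1,\dots,U_n$ are independent.

Fix $\alpha\in(0,1/2)$. A confidence set $\mathcal C$ is *valid* under a list of assumptions if $\mathbb P(\theta_0\in\mathcal C\mid\mathcal X_n)\ge1-\alpha$ for every $\theta_0$ and every distribution satisfying them. The corresponding test rejects $\theta$ when $\theta\notin\mathcal C$.

The parameter of interest is $e'\theta_0$ for a given unit vector $e$, such as a coordinate vector. The interval obtained from $\mathcal C$ has length
$$\operatorname{len}(\mathcal C)=\sup_{\theta,\vartheta\in\mathcal C}e'(\theta-\vartheta).$$

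We write $\mathbb E_n$ for the sample average, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Observable Implications Conditional on $\mathcal X_n$

Let $S_i=2Y_i-1$, $S_i^*=2\cdot1\{U_i\ge0\}-1$ and $\mu_i=\mathbb E[S_i\mid\mathcal X_n]$. The first lemma is due to RU.

**Lemma 1.** *Under Assumption 1, $S_i\ge S_i^*$ if $T_i\ge0$, and $S_i\le S_i^*$ if $T_i\le0$. Hence $\mu_i=s_i(\theta_0)|\mu_i|$.*

In particular, for any nonnegative weights $w_i$,
$$\sum_i\mu_iw_iT_i\ge0. \tag{2.1}$$

With independent errors there is also a quadratic inequality. Let $z_i$, $i\in I\subseteq\{1,\dots,n\}$, be vectors that are nonrandom given $\mathcal X_n$. With all sums over $I$, define
$$M=\sum_i\mu_iz_i,\qquad F=\Big\|\sum_iz_iz_i'\Big\|_F,\qquad N(\theta)=\sum_{i\ne j}S_iS_jz_i'z_j+\sum_iS_is_i(\theta)\|z_i\|^2. \tag{2.2}$$

**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb E[N(\theta_0)\mid\mathcal X_n]\ge\|M\|^2$, and*
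$$\mathbb P\big(\|M\|^2>2N(\theta_0)+40F/\alpha\ \big|\ \mathcal X_n\big)\le\alpha/4 .$$

The first sum in $N$ underestimates $\|M\|^2$ by $\sum_i\mu_i^2\|z_i\|^2$. With one outcome for each $i$, this bias has no unbiased estimator. At $\theta_0$ the second sum has mean $\sum_i|\mu_i|\|z_i\|^2$, which is at least as large.

### 2.3 Regular Designs and an Example

The next two assumptions play no part in size control. In both, $L\ge1$ is a constant that the researcher need not know. The first is a version of the usual smoothness and curvature conditions, and is used for upper bounds on length.

**Assumption 3.**

(i) The pairs $(X_i,U_i)$ are i.i.d., and $\mathbb E|W'v|^8\le L$ for every unit vector $v$.

(ii) Given $W=w$, the index $T$ has a density $f(t\mid w)\le L$.

(iii) The function $g(t,w)=\mathbb E[S\mid T=t,W=w]\,f(t\mid w)$ satisfies $|g(t,w)-t\,d(w)|\le Lt^2$ for some function $0\le d\le L$.

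(iv) The smallest eigenvalue of $H=\mathbb E[d(W)WW']$ is at least $1/L$.

The errors may be heteroskedastic in all covariates, and $W$ may be discrete. The lower bounds on length hold at every distribution that also satisfies the following condition, in which $V=W'e$ and $\mu=\mathbb E[S\mid X]$.

**Assumption 4.** We have $|\mu|\le L|T|$ and $\mathbb E\exp(V^2/L)\le2$. For some $m\ge K/L$ there is a $(K-1)\times m$ matrix $A$ with $A'e=0$ such that $A'W\sim N(0,I_m)$ is independent of $(T,V,\mu)$.

For example, let $K\ge4$, let $X\sim N(0,I_K)$, and let $\|\theta_0\|$ be bounded. Let $U$ be independent of $X$, with median zero and a Lipschitz density $f_U$ that is positive at zero. This includes probit and logit. Then $d(w)=2f_U(0)\phi(w'\theta_0)$, where $\phi$ is the standard normal density. For the columns of $A$, take $K-3$ orthonormal vectors orthogonal to $e$ and $\theta_0$. Both assumptions hold with a constant $L$ that does not depend on $K$.

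## 3 Inference Based on Moment Inequalities

Throughout, let
$$\delta=(K/n)^{1/3},\qquad \kappa=K^{-1/10},\qquad h=\kappa\delta=K^{7/30}n^{-1/3},\qquad \ell=(K/n)^{1/5}.$$

**The first test.** This test measures how much Manski's score can be raised by moving away from the hypothesized value. For $r\in\{\delta,\infty\}$ let
$$\Gamma_r(\theta)=\sup_{\|\vartheta-\theta\|\le r}\mathbb E_n\big[S\{s(\vartheta)-s(\theta)\}\big].$$
Define $\Gamma_r^*(\theta)$ by replacing $S$ with $S^*$, and let $q_r(\theta)$ be its $1-\alpha/2$ quantile given $\mathcal X_n$. This quantile is known, because the $S_i^*$ are independent Rademacher variables. Set
$$\mathcal C_1(\alpha)=\{\theta:\ \Gamma_\delta(\theta)\le q_\delta(\theta)\ \text{ and }\ \Gamma_\infty(\theta)\le q_\infty(\theta)\}.$$

**The second test.** Divide the observations into three fixed blocks $I_1,I_2,I_3$, each of size at least $\lfloor n/3\rfloor$. Let $\tilde\theta$ maximize $\sum_{i\in I_1}S_is_i(\theta)$. With $\mathbb E_{I_2}$ denoting the average over $I_2$, compute
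$$\hat H=\ell^{-2}\,\mathbb E_{I_2}\big[S\,s(\tilde\theta)1\{|T(\tilde\theta)|\le\ell\}WW'\big],\qquad \hat J=(2\ell)^{-1}\,\mathbb E_{I_2}\big[S\,1\{|T(\tilde\theta)|\le\ell\}W\big].$$
Put $\hat\theta=\tilde\theta+\hat H^{+}\hat J$ and $\hat v=\hat H^{+}e$, where $\hat H^+$ is the Moore–Penrose inverse.

Let $\Pi=I-ee'$. For a hypothesized $\theta$, put $\Delta=e'(\theta-\hat\theta)$ and $\gamma=\Pi(\theta-\hat\theta)$. Let $\varsigma=1$ if $\Delta\ge0$ and $\varsigma=-1$ otherwise. For $i\in I_3$ define
$$w_i=1\{|T_i(\hat\theta)|\le h\}\,\big(|W_i'\hat v|-\varsigma\,s_i(\hat\theta)W_i'\hat v\big),$$
$$a_i=w_i\{T_i(\hat\theta)+\Delta W_i'e\},\qquad z_i=w_i\Pi W_i .$$
Then $w_i\ge0$ and $w_iT_i(\theta)=a_i+z_i'\gamma$. The weights are chosen so that, in regular designs, the moment in (2.1) responds to $\Delta$ but hardly at all to the nuisance component $\gamma$.

Compute $N(\theta)$ and $F$ from (2.2) with $I=I_3$. Let $\mathcal C_2(\alpha)$ be the set of $\theta\in\mathcal C_1(\alpha/2)$ for which
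$$-\sum_{i\in I_3}S_ia_i\ \le\ \Big(2\log(4/\alpha)\sum_{i\in I_3}a_i^2\Big)^{1/2}+\|\gamma\|\,\big(\max\{0,\ 2N(\theta)+40F/\alpha\}\big)^{1/2}. \tag{3.1}$$
The last term is a confidence bound for the effect of $\gamma$. Because of it, size control does not depend on the accuracy of $\hat\theta$ or $\hat v$.

**Theorem 1.** *For every $n$, $K$ and $\mathcal X_n$:*

*(i) $\mathcal C_1(\alpha)$ is valid under Assumption 1;*

*(ii) $\mathcal C_2(\alpha)$ is valid under Assumptions 1 and 2.*

We first consider power for arbitrary covariates. Define
$$Q(\theta)=\frac1n\sum_{i=1}^n|\mu_i|\,1\{\mu_iT_i(\theta)\le0\}.$$
This lies between one and two times RU's measure of violation, computed with their exhaustive sets of instruments.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$. There is an absolute constant $C$ such that each test rejects $\theta$ with conditional probability at least $1-\varepsilon$ whenever*
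$$Q(\theta)\ge C\sqrt{\frac{K+\log(1/\alpha)+\log(1/\varepsilon)}{n}} .$$

The corresponding threshold in RU's Corollary 2 contains their critical value. By the law of the iterated logarithm, that value can diverge with $n$ even when $K=2$. Theorem 2 has no such factor.

The next theorem is our main result on power.

**Theorem 3.** *Let $n\to\infty$ with $K\le n^{1/4}$. Let Assumptions 1 and 3 hold with $L$ fixed, while $K$, $e$ and the distribution may vary with $n$. Then*
$$\sup_{\theta\in\mathcal C_1(\alpha)\cup\mathcal C_2(\alpha)}\|\theta-\theta_0\|=O_p\big(K^{1/3}n^{-1/3}\big),\qquad \sup_{\theta\in\mathcal C_2(\alpha)}|e'(\theta-\theta_0)|=O_p\big(K^{7/30}n^{-1/3}\big).$$

The exponent can be read informally from (3.1). With a window of width $h$, an error of order $h$ in $e'\theta$ makes the left side of order $nh^3$. The first test confines $\|\gamma\|$ to order $\delta$, and Lemma 2 bounds $\|M\|$ at order $(nh)^{1/2}K^{1/4}$. Equating $nh^3$ with $\delta(nh)^{1/2}K^{1/4}$ gives $h=K^{7/30}n^{-1/3}$. Bounding $\|M\|$ by the norm of its sample analog would replace $K^{1/4}$ with $K^{1/2}$ and give only $h=\delta$.

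## 4 Likelihood Ratio Bounds

We now show that none of these orders can be improved. Each proof constructs a mixture of distributions that even the likelihood ratio test cannot distinguish from a given distribution. The first result matches Theorem 2 for fixed error probabilities.

**Theorem 4.** *For each $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le K\le n$, and let $\mathcal C$ be valid under Assumptions 1 and 2. Then there are covariates $\mathcal X_n$ and a conditional distribution satisfying both assumptions such that*
$$Q(0)\ge c\sqrt{K/n}\qquad\text{and}\qquad\mathbb P(0\notin\mathcal C\mid\mathcal X_n)\le\alpha+\varepsilon .$$

The second result matches Theorem 3.

**Theorem 5.** *Let $4\le K\le n^{1/4}$, let the distribution $P_0$ of the sample satisfy Assumptions 1, 3 and 4, and let $\varepsilon\in(0,1)$. There is $c>0$, depending only on $L$ and $\varepsilon$, such that the following hold.*

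*(i) If $\mathcal C$ is valid under Assumptions 1 and 2, then*
$$P_0\big(\operatorname{len}(\mathcal C)\ge cK^{7/30}n^{-1/3}\ \text{ and }\ \operatorname{diam}(\mathcal C)\ge cK^{1/3}n^{-1/3}\big)\ge1-2\alpha-\varepsilon .$$

*(ii) If $\mathcal C$ is valid under Assumption 1, then*
$$P_0\big(\operatorname{len}(\mathcal C)\ge cK^{1/3}n^{-1/3}\big)\ge1-2\alpha-\varepsilon .$$

The theorem covers intervals that are not built by projection, since an interval $\mathcal I$ corresponds to the set $\{\theta:e'\theta\in\mathcal I\}$. It also holds at each $P_0$ separately, so it applies to procedures designed with knowledge of $P_0$.

The RU confidence set is valid under Assumption 1, so part (ii) applies to it. In the example of Section 2.3, for large $n$, its interval is therefore at least a constant times $K^{1/10}$ as long as that of $\mathcal C_2(\alpha)$, with probability at least $1-2\alpha-2\varepsilon$.

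The distributions used to prove part (ii) have i.i.d. covariates and symmetric errors whose scale depends on earlier observations. The same bound therefore holds for any method that is valid whenever each error has median zero given the covariates and the past.

## 5 Conclusion

We have determined the best order of precision compatible with finite sample coverage in Manski's model, for regular designs with $K\le n^{1/4}$. For the whole parameter vector it does not matter whether the errors or only their signs are independent. For one coefficient it does, and a quadratic moment inequality captures the full gain from independence.

These are statements about orders of magnitude. For fixed $K$, all the lengths are of order $n^{-1/3}$. The constants in (3.1) are conservative, we report no simulations, and we do not claim to dominate the RU test at every alternative. Like that test, ours require combinatorial optimization. Sharper calibration, efficient computation and the optimal length for $K>n^{1/4}$ remain open.

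## Appendix A: Proofs

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on $L$ unless stated otherwise. Probabilities are outer probabilities where necessary.

### A.1 Size control

**Proof of Lemma 1.** If $T_i\ge0$, then $U_i\ge0$ forces $Y_i=1$. If $T_i\le0$, then $Y_i=1$ forces $U_i\ge0$. Now take expectations, using $\mathbb E[S_i^*\mid\mathcal X_n]=0$. ∎

**Proof of Lemma 2.** Condition on $\mathcal X_n$, and write $s_i=s_i(\theta_0)$ and $N=N(\theta_0)$. By independence and Lemma 1,
$$\mathbb EN=\|M\|^2+\sum_i(|\mu_i|-\mu_i^2)\|z_i\|^2\ge\|M\|^2 .$$
With $\xi_i=S_i-\mu_i$,
$$N-\mathbb EN=\sum_{i\ne j}\xi_i\xi_jz_i'z_j+\sum_i\xi_i\big\{2z_i'M+(s_i-2\mu_i)\|z_i\|^2\big\}.$$
The two sums are uncorrelated, $\mathbb E\xi_i^2\le1$, and $|s_i-2\mu_i|\le1$ by Lemma 1. Since $F^2=\sum_{i,j}(z_i'z_j)^2$,
$$\operatorname{Var}N\le2\sum_{i\ne j}(z_i'z_j)^2+8\sum_i(z_i'M)^2+2\sum_i\|z_i\|^4\le2F^2+8F\|M\|^2 .$$
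By Chebyshev's inequality, with probability at least $1-\alpha/4$,
$$N\ge\|M\|^2-F\sqrt{8/\alpha}-\|M\|\sqrt{32F/\alpha}\ge\tfrac12\|M\|^2-19F/\alpha .\qquad∎$$

**Proof of Theorem 1.** (i) The coefficient $s_i(\vartheta)-s_i(\theta_0)$ is nonpositive when $T_i>0$ and nonnegative when $T_i<0$. When $T_i=0$ we have $S_i=S_i^*$. Lemma 1 therefore gives $\Gamma_r(\theta_0)\le\Gamma_r^*(\theta_0)$, so each of the two conditions defining $\mathcal C_1(\alpha)$ fails with probability at most $\alpha/2$.

(ii) Take $\theta=\theta_0$, and condition on $\mathcal X_n$ and the outcomes in $I_1\cup I_2$. This fixes $w_i$, $a_i$, $z_i$ and $\gamma$. By Assumption 2 it does not change the law of the outcomes in $I_3$. By (2.1),
$$-\sum_i\mu_ia_i\le M'\gamma\le\|M\|\|\gamma\| .$$
By Hoeffding's inequality, $-\sum_i(S_i-\mu_i)a_i$ exceeds the first term on the right of (3.1) with probability at most $\alpha/4$. Together with Lemma 2, this shows that (3.1) fails with probability at most $\alpha/2$. Part (i) at level $\alpha/2$ completes the proof. ∎

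### A.2 Power

The functions $s(\theta)$ are monotone transformations of members of a $K$-dimensional vector space. They thus form a VC-subgraph class of index $O(K)$, with uniform covering numbers at most $(C/\epsilon)^{CK}$ (van der Vaart and Wellner, 1996, Section 2.6). This bound, relative to an envelope $\bar f$, is preserved when we subtract $s(\theta_0)$ or multiply by a fixed function.

We use two maximal inequalities for such classes under i.i.d. sampling. The first is
$$\mathbb E\sup_f|(\mathbb E_n-\mathbb E)f|\le C\sqrt{K\,\mathbb E\bar f^2/n} \tag{A.1}$$
(van der Vaart and Wellner, 1996, Theorem 2.14.1). By Dudley's entropy bound, it also holds for Rademacher averages at fixed data points, with $\mathbb E_n\bar f^2$ on the right.

For the second, suppose that $\bar f\le2$, $\mathbb E\bar f^2\le B^2$ and $\sup_f\mathbb Ef^2\le\sigma^2\le B^2$. Then, with $\mathsf l=1+\log(B/\sigma)$,
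$$\mathbb E\sup_f|(\mathbb E_n-\mathbb E)f|\le C\big(\sigma\sqrt{K\mathsf l/n}+K\mathsf l/n\big) \tag{A.2}$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). The constants in both are absolute.

**Proof of Theorem 2.** The Rademacher form of (A.1) gives $\mathbb E[\Gamma_\infty^*(\theta)\mid\mathcal X_n]\le C\sqrt{K/n}$. Changing one $S_i^*$ changes $\Gamma^*_\infty(\theta)$ by at most $4/n$. By the bounded differences inequality,
$$q_\infty(\theta)\le C\sqrt{\{K+\log(2/\alpha)\}/n}\qquad\text{for all }\theta. \tag{A.3}$$

Next, $\Gamma_\infty(\theta)\ge\mathbb E_n[S\{s(\theta_0)-s(\theta)\}]$. This is an average of independent terms in $[-2,2]$, with mean $n^{-1}\sum_i\{|\mu_i|-\mu_is_i(\theta)\}\ge Q(\theta)$. By Hoeffding's inequality it is at least $Q(\theta)-\sqrt{8\log(1/\varepsilon)/n}$ with probability at least $1-\varepsilon$. This proves the claim for $\mathcal C_1$. The claim for $\mathcal C_2$ follows from $\mathcal C_2(\alpha)\subseteq\mathcal C_1(\alpha/2)$. ∎

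**Proof of Theorem 3.** By Hölder's inequality, a product of at most eight factors $|W'v_j|$ has expectation $\lesssim\prod_j\|v_j\|$. We use this repeatedly.

*Step 1: fluctuations of the score.* Let $f_\eta=S\{s(\theta_0+\eta)-s(\theta_0)\}$ and
$$\omega(x)=\sup_{\|\eta\|\le x}|(\mathbb E_n-\mathbb E)f_\eta| .$$
Define $\omega^*(x)$ in the same way with $S^*$ in place of $S$. We claim that
$$\mathbb E\omega(x)+\mathbb E\omega^*(x)\lesssim\sqrt{Kx/n}\qquad\text{for }x\ge\delta. \tag{A.4}$$

For $x\ge1$ this follows from (A.1). For $x<1$, let $\bar\jmath=\lceil\log_2(1/x)\rceil$ and partition the sample space into
$$E_0=\{|T|\le x\},\qquad E_j=\{2^{j-1}x<|T|\le2^jx\}\ \ (1\le j\le\bar\jmath),\qquad E_{\bar\jmath+1}=\{|T|>2^{\bar\jmath}x\}.$$
Then $\mathbb P(E_j)\lesssim2^jx$ for all $j$. The event $f_\eta\ne0$ requires $|T|\le|W'\eta|$. Hence, for $j\ge1$ and $\|\eta\|\le x$,
$$\mathbb E[f_\eta^21_{E_j}]\lesssim\mathbb E\big[|W'\eta|\,1\{|W'\eta|>2^{j-1}x\}\big]\lesssim2^{-j}x .$$
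The final bound also holds for $j=0$. Apply (A.2) on each $E_j$, with envelope $2\cdot1_{E_j}$, and sum over $j$:
$$\mathbb E\omega(x)\lesssim\sqrt{Kx/n}+(\bar\jmath+2)^2K/n .$$
Now $K/n=\delta^3\le x\sqrt{Kx/n}$, and $x(\bar\jmath+2)^2$ is bounded. The same argument applies to $\omega^*$, which proves (A.4).

Put $\bar\omega(x)=\omega(x)+\mathbb E[\omega^*(x)\mid\mathcal X_n]$ and $\Xi=\delta^{-2}\sum_{j\ge0}2^{-3j/4}\bar\omega(2^j\delta)$. By (A.4), $\mathbb E\Xi\lesssim1$. By monotonicity,
$$\bar\omega(x)\le2\,\Xi\,\delta^2(x/\delta)^{3/4}\qquad\text{for all }x\ge\delta. \tag{A.5}$$

*Step 2: the diameter.* Let
$$D(\eta)=-\mathbb Ef_\eta=2\,\mathbb E\int_0^{-W'\eta}g(t,W)\,dt .$$
For a unit vector $v$ and $0\le y\le x$,
$$D(xv)-D(yv)=2\,\mathbb E\int_y^x(-W'v)\,g(-tW'v,W)\,dt .$$
This is nonnegative, because $t\,g(t,w)\ge0$. By Assumption 3(iii) and (iv), it is at least $(x^2-y^2)/(2L)$ when $x\le c_0$, where $c_0>0$ depends only on $L$.

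Let $\theta=\theta_0+xv$. Suppose first that $\delta\le x\le c_0$. Taking $\vartheta=\theta_0+(x-\delta)v$ gives
$$\Gamma_\delta(\theta)\ge\delta x/(2L)-2\omega(x).$$
Also $0\le\Gamma_\delta^*(\theta)\le2\omega^*(2x)$, so Markov's inequality gives $q_\delta(\theta)\le4\bar\omega(2x)/\alpha$. By (A.5), $\theta\in\mathcal C_1(\alpha)$ then implies $x/\delta\lesssim(\Xi/\alpha)(x/\delta)^{3/4}$. That is, $x\lesssim(\Xi/\alpha)^4\delta$.

If $x>c_0$, then $\Gamma_\infty(\theta)\ge c_0^2/(2L)-\omega(\infty)$. By (A.1) and (A.3), all such $\theta$ are rejected simultaneously with probability tending to one. This proves the first assertion, since $\mathcal C_2(\alpha)\subseteq\mathcal C_1(\alpha/2)$.

So far we have used only $K/n\to0$. A maximizer of the score has $\Gamma_\delta=\Gamma_\infty=0$ and is never rejected. Applying the result to block $I_1$ therefore gives $\|\tilde\theta-\theta_0\|=O_p(\delta)$.

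For the second assertion we may pass to subsequences on which $K$ is bounded or tends to infinity. In the first case $h\asymp\delta$ and we are done. Assume from now on that $K\to\infty$, so that $\kappa\to0$. The definitions and $K\le n^{1/4}$ give
$$nh^3=K^{7/10},\qquad h\le\delta\le1/K,\qquad nh\ge K^2,\qquad \sqrt K\,\ell\le\kappa,\qquad \ell^2\le h\kappa. \tag{A.6}$$

*Step 3: the preliminary estimates.* Let $\vartheta=\theta_0+\eta$ and $x>0$. Integrating $g(t-W'\eta,W)$ over $|t|\le x$, and using Assumption 3(iii) and its consequence $|g(t,w)|\le2L|t|$, we obtain
$$\begin{aligned}
\mathbb E[S\,1\{|T(\vartheta)|\le x\}\mid W]&=-2x\,d(W)W'\eta+O\big(x^3+x(W'\eta)^2\big),\\
\mathbb E[S\,s(\vartheta)1\{|T(\vartheta)|\le x\}\mid W]&=x^2d(W)+O\big(x^3+x(W'\eta)^2\big),\\
\mathbb E[|\mu|\,1\{|T(\vartheta)|\le x\}\mid W]&\lesssim x(x+|W'\eta|),\\
\mathbb P(|T(\vartheta)|\le x\mid W)&\lesssim x .
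\end{aligned} \tag{A.7}$$

Condition on block $I_1$, and suppose that $\tilde\eta=\tilde\theta-\theta_0$ satisfies $\|\tilde\eta\|\le\ell$. This has probability tending to one. By (A.7),
$$\|\mathbb E\hat H-H\|\lesssim\ell,\qquad\|\mathbb E\hat J+H\tilde\eta\|\lesssim\ell^2 .$$
For each fixed unit vector $v$,
$$\mathbb E\|(\hat H-\mathbb E\hat H)v\|^2\lesssim\frac K{n\ell^3}=\ell^2,\qquad \mathbb E\|\hat J-\mathbb E\hat J\|^2\lesssim\frac K{n\ell}=\ell^4 .$$
Summing the first variance bound over a basis gives $\|\hat H-H\|=O_p(\sqrt K\ell)=O_p(\kappa)$. Hence $\hat H$ is invertible with probability tending to one, and $\|\hat H^{-1}\|=O_p(1)$. Applying the same variance bound in the direction $\tilde\eta$ gives $\|(\hat H-H)\tilde\eta\|=O_p(\ell^2)$. Now
$$\hat\theta-\theta_0=\hat H^{-1}\{(\hat H-H)\tilde\eta+\hat J+H\tilde\eta\},\qquad H\hat v-e=(H-\hat H)\hat H^{-1}e .$$
Using (A.6), we conclude that
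$$\|\hat\theta-\theta_0\|=O_p(h\kappa),\qquad\|H\hat v-e\|=O_p(\kappa). \tag{A.8}$$

*Step 4: the two sides of (3.1).* Condition on $I_1\cup I_2$, and suppose that the bounds (A.8) hold with a fixed constant, on which the implied constants below may depend. Then $\|\hat v\|\lesssim1$. The variables $w_i$ and $z_i$ depend on $\theta$ only through $\varsigma$, so it suffices to treat each of its two values separately.

The first two lines of (A.7) give, in Euclidean norm,
$$\mathbb E[SwW]=-\varsigma h^2H\hat v+O(h^2\kappa+h^3)=-\varsigma h^2e+O(h^2\kappa). \tag{A.9}$$
With $\Sigma=\mathbb E[zz']$, the last two lines give
$$\mathbb E|\mu wT(\hat\theta)|\lesssim h^3,\qquad \mathbb Ew^2+\mathbb E(wW'e)^2+\|\Sigma\|\lesssim h,$$
$$\mathbb E\big[|\mu|\|z\|^2\big]\lesssim h^2K,\qquad\mathbb E\|z\|^4\lesssim hK^2 .$$

Consider the linear terms first. By (A.6), $\sqrt{nh}=nh^2K^{-7/20}=o(nh^2)$. Chebyshev's and Markov's inequalities then give
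$$\sum_iS_iw_iT_i(\hat\theta)=O_p(nh^3),\qquad\sum_iS_iw_iW_i'e=-\varsigma|I_3|h^2\{1+o_p(1)\},$$
and $(\sum_ia_i^2)^{1/2}\le O_p(\sqrt{nh})(h+|\Delta|)$. Hence, uniformly in $\theta$,
$$-\sum_iS_ia_i-\Big(2\log(4/\alpha)\sum_ia_i^2\Big)^{1/2}\ge|I_3|h^2|\Delta|\{1-o_p(1)\}-O_p(nh^3). \tag{A.10}$$

We next show that $F$ and both parts of $N(\theta)$ are bounded above by $O_p(nh\sqrt K)$, uniformly in $\theta$.

First, $\mathbb EF^2\le n^2\|\Sigma\|_F^2+n\mathbb E\|z\|^4\lesssim n^2h^2K$.

Second, let $\bar z=\mathbb E[Sz]$. Since $\Pi e=0$, (A.9) gives $n^2\|\bar z\|^2\lesssim n^2h^4\kappa^2=nh\sqrt K$. This bounds the mean of $\sum_{i\ne j}S_iS_jz_i'z_j$. The variance of that sum is at most
$$4n^3\bar z'\Sigma\bar z+2n^2\|\Sigma\|_F^2\lesssim n^2h^2K .$$

Third, by (A.1) with envelope $\|z\|^2$, and then by (A.6),
$$\mathbb E\sup_\theta\Big|\sum_iS_is_i(\theta)\|z_i\|^2\Big|\lesssim nh^2K+\sqrt{nh}\,K^{3/2}\lesssim nh\sqrt K .$$

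By Step 2 and (A.8), $\|\gamma\|=O_p(\delta)$ uniformly over $\mathcal C_1(\alpha/2)$. On that set the last term of (3.1) is therefore
$$O_p\big(\delta\sqrt{nh}\,K^{1/4}\big)=O_p(\delta\,nh^2\kappa)=O_p(nh^3).$$
Comparison with (A.10) shows that $|\Delta|=O_p(h)$ uniformly over $\mathcal C_2(\alpha)$. Finally, $|e'(\theta-\theta_0)|\le|\Delta|+\|\hat\theta-\theta_0\|$. ∎

### A.3 Lower bounds

**Lemma 3.** *Fix $\theta$. Let $\nu_i\in[-1,1]$ be a function of $X_1,\dots,X_i$ and $S_1,\dots,S_{i-1}$ such that $\nu_i=s_i(\theta)|\nu_i|$. The law under which $\mathbb E[S_i\mid\mathcal X_n,S_1,\dots,S_{i-1}]=\nu_i$ is generated by errors satisfying Assumption 1 with parameter $\theta$. If each $\nu_i$ depends only on $X_i$, Assumption 2 holds too.*

**Proof.** Take Rademacher variables $S_i^*$ and uniform variables $\xi_i$ on $(0,1)$, independent of each other and of $\mathcal X_n$. Recursively, set $U_i=S_i^*|T_i(\theta)|/2$ if $\xi_i<|\nu_i|$, and $U_i=S_i^*(|T_i(\theta)|+1)$ otherwise. The first case requires $T_i(\theta)\ne0$, so $U_i$ always has sign $S_i^*$. In the first case $S_i=s_i(\theta)$, and in the second $S_i=S_i^*$. The conditional mean of $S_i$ is therefore $\nu_i$. The last claim is immediate. ∎

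Let $\pi_0$ be the uniform distribution on the unit sphere of $\mathbb R^m$.

**Lemma 4.** *Let $O$ and $Z\sim N(0,I_m)$ be independent functions of $X$. Let $P_0$ and $P_u$ be the laws of $n$ i.i.d. copies of $(X,S)$ with the same law of $X$, and with $\mathbb E[S\mid X]$ equal to $\mu(O)$ and $\mu(O)+\psi(O,Z'u)$ respectively. Suppose that $\psi=0$ whenever $|\mu|>1/2$. Let $\psi_j(O)$, $j\ge0$, be the coefficients of $\psi(O,\cdot)$ in the orthonormal Hermite basis. If, for some $\tau\le1/8$,*
$$n\,\mathbb E\psi_0^2\le\tau,\qquad n\,\mathbb E\psi_1^2\le\tau\sqrt m,\qquad n\,\mathbb E\psi^2\le\tau m,$$
*then $\bar P=\int P_u\,d\pi_0(u)$ is within total variation distance $C\sqrt\tau$ of $P_0$, for an absolute constant $C$.*

**Proof.** The likelihood ratio of one observation is $1+S\psi/(1+S\mu)$. Take two directions $u,\tilde u$ and let $\rho=u'\tilde u$. By Mehler's formula, the expected product of their likelihood ratios is $1+k(\rho)\ge0$, where
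$$k(\rho)=\sum_{j\ge0}\rho^j\,\mathbb E\frac{\psi_j^2}{1-\mu^2} .$$
The hypotheses give $nk(\rho)\le\frac43\tau(1+\sqrt m|\rho|+m\rho^2)\le2\tau(1+m\rho^2)$.

Let $u,\tilde u$ be independent draws from $\pi_0$, and let $G\sim N(0,I_m)$ be independent of them. Then $\|G\|\rho$ is standard normal. By Jensen's inequality,
$$1+\chi^2(\bar P,P_0)=\mathbb E\{1+k(\rho)\}^n\le\mathbb E\exp\{2\tau(1+\|G\|^2\rho^2)\}=\frac{\exp(2\tau)}{\sqrt{1-4\tau}}\le1+C\tau .$$
The total variation distance is at most $\sqrt{\chi^2}$. ∎

**Proof of Theorem 4.** Let $X_{i1}=1$, and let $W_i\sim N(0,I_m)$ be i.i.d. with $m=K-1$. Put
$$\varphi(t)=-1\{t<-1\}+\frac{\phi(1)}{\phi(0)-\phi(1)}\,1\{-1<t<0\}.$$
Then $\varphi(t)=\operatorname{sgn}(1+t)|\varphi(t)|$. For standard normal $\zeta$ we have $\mathbb E[\zeta\varphi(\zeta)]=0$, and so $\bar\varphi=\mathbb E\varphi(\zeta)=\mathbb E[(1+\zeta)\varphi(\zeta)]>0$.

Let $a=c\sqrt{K/n}$ with $c$ small. By Lemma 3, the constant conditional mean $a\bar\varphi$ is compatible with $\theta_0=0$, and the conditional mean $a\varphi(W'u)$ is compatible with $\theta_0=u$. Their difference has $\psi_0=\psi_1=0$ and $n\mathbb E\psi^2\le Cc^2m$. By Lemma 4, the probability of rejecting $0$, averaged over $u\sim\pi_0$ and $\mathcal X_n$, is at most $\alpha+Cc$.

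When $\theta_0=u$ we have $Q(0)=a\,\mathbb E_n1\{W'u<-1\}$. Since $\mathbb P(\zeta<-1)>0.15$, this is at least $a/10$ with probability at least $1-C/n$. Some pair $(u,\mathcal X_n)$ in that event has conditional rejection probability at most $(\alpha+Cc)/(1-C/n)$. Take $c$ small and $n_0$ large, and rename $c$. ∎

**Proof of Theorem 5.**

*A common reduction.* Let $r=c\delta$, where $c$ is small and will be chosen last. Implied constants do not depend on $c$. Let $\lambda\in(0,1]$, and for unit vectors $u\in\mathbb R^m$ put
$$\theta_u=\theta_0+r(\lambda e+Au).$$
Then $e'(\theta_u-\theta_0)=\lambda r$. Also $\|\theta_u-\theta_0\|\ge r\|Au\|\gtrsim r$, because $1=\mathbb E(W'Au)^2\lesssim\|Au\|^2$.

Let $\sigma=\operatorname{sgn}T$, which is nonzero almost surely, and let $Z=\sigma A'W$. Then $Z\sim N(0,I_m)$ is independent of $O=(T,V,\mu)$. Hence $T$ has density at most $L$ given $(V,Z)$. The indicator that $\theta_u$ and $\theta_0$ give the same sign is
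$$\iota^u=1\{\sigma T(\theta_u)>0\}=1\{|T|+r(\lambda\sigma V+Z'u)>0\}.$$
Put $t_0=1/(3L)$, so that $|\mu|\le1/3$ when $|T|\le t_0$. By Markov's inequality and $\delta\le1/K$,
$$n\,\mathbb P(|T|>t_0,\ \iota^u=0)\lesssim nr^4=c^4K\delta\le c^4. \tag{A.11}$$

In each part we define conditional means $\nu_i^u\in[-1,1]$, depending on $X_i$ and earlier observations, with $\sigma_i\nu_i^u\ge0$. Let $P_u$ be the resulting law, with the covariates distributed as under $P_0$. Let $\mathbf P$ be the joint law of $u\sim\pi_0$ and the data, and let $\bar P$ be its marginal for the data. Let $\mathcal E$ be the event that $\nu_i^u\ne0$ and $\iota_i^u=0$ for some $i$.

The means $\nu_i^u\iota_i^u$ satisfy Lemma 3 with parameter $\theta_u$. The sample they generate can be coupled with the sample from $P_u$ so that the two coincide outside $\mathcal E$. Validity therefore gives $\mathbf P(\theta_u\in\mathcal C)\ge1-\alpha-\mathbf P(\mathcal E)$. Since also $P_0(\theta_0\in\mathcal C)\ge1-\alpha$,
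$$P_0\big(\mathcal C\text{ contains }\theta_0\text{ and some }\theta_u\big)\ge1-2\alpha-\mathbf P(\mathcal E)-\mathrm{TV}(\bar P,P_0). \tag{A.12}$$
On this event $\operatorname{len}(\mathcal C)\ge\lambda r$ and $\operatorname{diam}(\mathcal C)\gtrsim r$. It remains to make the last two terms of (A.12) small.

*Part (i).* Take $\lambda=\kappa$. The means will depend on the current covariate only, so Lemma 3 delivers Assumption 2. If $|T|>t_0$, set $\nu^u=\mu$. For $|T|\le t_0$ distinguish three regions.

1. If $|T|>2\kappa r|V|$, let $J=[-|T|/(2r),\ |T|/(2r)]$.
2. If $|T|\le2\kappa r|V|$ and $\kappa|V|\le1$, let $J=[\kappa|V|,\ 2\kappa|V|]$.
3. If $|T|\le2\kappa r|V|$ and $\kappa|V|>1$, set $\nu^u=0$.

In regions 1 and 2 set
$$\nu^u=\mu\,1\{Z'u\in J\}/\Phi(J),$$
where $\Phi(J)$ is the standard normal measure of $J$. In both regions, $Z'u\in J$ implies $\iota^u=1$. Hence $\mathbf P(\mathcal E)\lesssim c^4$ by (A.11).

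In region 1, $\Phi(J)\ge\frac13\min\{1,|T|/r\}$, so $|\nu^u|\le3L\max\{|T|,r\}$. In region 2, $\Phi(J)\ge\phi(2)\kappa|V|$, so $|\nu^u|\lesssim r$. Thus $|\nu^u|\le1$ when $c$ is small.

We apply Lemma 4 to $\psi=\nu^u-\mu$, each time integrating first over $T$ given $V$. The coefficient $\psi_0$ vanishes except in region 3, where it equals $-\mu$. Therefore
$$n\,\mathbb E\psi_0^2\lesssim n\kappa^3r^3\,\mathbb E\big[|V|^31\{\kappa|V|>1\}\big]\le n\kappa^{10}r^3\,\mathbb E|V|^{10}\lesssim c^3 .$$
The coefficient $\psi_1$ vanishes except in region 2, since $J$ is symmetric in region 1. In region 2, $|\psi_1|\le2\kappa|V||\mu|$. Therefore
$$n\,\mathbb E\psi_1^2\lesssim n\kappa^5r^3\,\mathbb E|V|^5\lesssim c^3\sqrt K .$$

Finally, in regions 1 and 2 we have $\mathbb E[\psi^2\mid O]=\mu^2\{1-\Phi(J)\}/\Phi(J)$. The contribution of region 1 to $\mathbb E\psi^2$ is at most a constant times
$$r^3\int_0^\infty x^2\,\frac{1-\Phi([-x,x])}{\Phi([-x,x])}\,dx\lesssim r^3 .$$
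Regions 2 and 3 contribute $O(\kappa^2r^3)$ and $O(\kappa^3r^3)$. So $n\mathbb E\psi^2\lesssim c^3K$.

As $m\ge K/L$, Lemma 4 gives $\mathrm{TV}(\bar P,P_0)\lesssim c^{3/2}$. Part (i) follows from (A.12) by taking $c$ small.

*Part (ii).* Take
$$\lambda=(17L)^{-1/2},\qquad\rho=1/33,\qquad\bar\Lambda=\varepsilon^{-1}\exp(m\rho^2/4).$$
Implied constants may now depend on $\varepsilon$ as well. We choose each mean so that its average under the current posterior for $u$ is $\mu_i$, except on rare occasions.

Starting from $\pi_0$, suppose that $\pi_{i-1}$ has been defined from the first $i-1$ observations. Put
$$\Lambda_{i-1}=\int\Big(\frac{d\pi_{i-1}}{d\pi_0}\Big)^2d\pi_0,\qquad p_i=\int\iota_i^u\,d\pi_{i-1}(u).$$
There are three cases.

(a) If $\Lambda_{i-1}>\bar\Lambda$ or $|T_i|>t_0$, set $\nu_i^u=\mu_i$.

(b) Otherwise, if $p_i\ge\max\{K^{-1/2},|\mu_i|\}$, set $\nu_i^u=\mu_i\iota_i^u/p_i$.

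(c) In the remaining case, set $\nu_i^u=0$.

In case (b) let $d\pi_i/d\pi_{i-1}=(1+S_i\nu_i^u)/(1+S_i\mu_i)$, and in the other cases let $\pi_i=\pi_{i-1}$. By Bayes' rule, $\pi_i$ is the posterior of $u$ under $\mathbf P$. Under $\bar P$, the mean of $S_i$ given $X_i$ and the past is $\mu_i$ in cases (a) and (b), and zero in case (c).

In Steps 1 to 3 we condition on a past with $\Lambda_{i-1}\le\bar\Lambda$, write $\pi=\pi_{i-1}$, and drop the index $i$. The current covariate is independent of that past.

*Step 1: $p$ is rarely small.* Let $\underline p=\pi\{u:Z'u>\lambda|V|\}$. This is a function of $(V,Z)$, and $\underline p\le p$. For an integer $2\le k\le K$, draw $u_1,\dots,u_k$ independently from $\pi$. Since $(1-1/k)^k\ge1/4$,
$$\mathbb P(\underline p\le1/k)\le4\,\mathbb E(1-\underline p)^k=4\,\mathbb P\Big(\max_{j\le k}Z'u_j\le\lambda|V|\Big). \tag{A.13}$$

For a unit vector $v$, the cap $\{u:u'v>\rho\}$ has $\pi_0$-measure at most $\exp(-m\rho^2/2)$ (Ball, 1997, Lemma 2.2). By the Cauchy–Schwarz inequality, its $\pi$-measure is at most $\varepsilon^{-1/2}\exp(-m\rho^2/8)$. Because $k\le Lm$, the probability that some two of the $u_j$ have inner product above $\rho$ is $\lesssim k^2\exp(-m\rho^2/8)\lesssim k^{-4}$.

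Now fix $u_1,\dots,u_k$ with all pairwise inner products at most $\rho$. Slepian's inequality states that raising the correlations of standard normal variables raises the probability that all of them lie below a given level. We may thus replace $Z'u_j$ in (A.13) by $\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_j$, with independent standard normal $G_0,\dots,G_k$. With $x=\sqrt{(1-\rho)\log k}$, the resulting probability is at most
$$\mathbb P(\lambda|V|>x/2)+\mathbb P(\sqrt\rho\,|G_0|>x/2)+\mathbb P\big(G_1\le\sqrt{\log k}\big)^k .$$
By the choice of $\lambda$ and $\rho$, the first two terms are each at most $2k^{-4}$. The third decays faster than any power of $k$. We conclude that
$$\mathbb P(\underline p\le y)\lesssim y^4\qquad\text{for }y\ge1/K. \tag{A.14}$$
In particular, $\Psi=1/\max\{\underline p,K^{-1/2}\}$ satisfies $\mathbb E\Psi^3\lesssim1$.

*Step 2: case (b) reveals little about $u$.* Let
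$$R=\Big(\int(|V|+|Z'u|)^4\,d\pi(u)\Big)^{1/4}.$$
By Jensen's inequality, $\mathbb ER^{12}\lesssim1$. If $\iota^u=0$, then $|T|\le r(|V|+|Z'u|)$. This gives $\mathbb E[\mu^2(1-\iota^u)]\lesssim r^3$ for each $u$. By Markov's inequality it also gives $1-p\le\min\{1,(rR/|T|)^4\}$. Integrating over $T$, we find that for every nonnegative function $B$ of $(V,Z)$,
$$\mathbb E[\mu^2(1-p)B]\lesssim r^3\,\mathbb E[R^3B]. \tag{A.15}$$

In case (b), $(\nu^u-\mu)^2\le\mu^2(1-\iota^u)+\mu^2(1-p)\Psi^2$. By Hölder's inequality, $\mathbb E[R^3\Psi^2]\le(\mathbb ER^9)^{1/3}(\mathbb E\Psi^3)^{2/3}\lesssim1$. Hence
$$\sup_u\mathbb E\big[(\nu^u-\mu)^2\,1\{\text{case (b)}\}\big]\lesssim r^3. \tag{A.16}$$

*Step 3: case (c) is negligible.* In case (c) we have $p<1/2$, since $K\ge4$ and $|\mu|\le1/3$. Thus $1\le2(1-p)$ and $|T|\le2rR$. If moreover $\underline p\ge K^{-1/2}$, then
$$K^{-1/2}\le p<|\mu|\le2LrR ,$$
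and so $R\ge\sqrt K/(2L)$, because $r\le1/K$.

Case (c) is therefore contained in the event $\{\underline p<K^{-1/2}\}\cup\{R\ge\sqrt K/(2L)\}$. This event depends only on $(V,Z)$. By (A.14) and Markov's inequality, it has probability $\lesssim K^{-2}$. Taking $B$ to be its indicator in (A.15) and using the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\mu^2\,1\{\text{case (c)}\}\big]\lesssim r^3/K. \tag{A.17}$$

*Step 4: conclusion.* In case (b), the mean of $(d\pi_i/d\pi_{i-1})^2$ under $\bar P$, given $X_i$ and the past, is
$$1+\frac{(\nu_i^u-\mu_i)^2}{1-\mu_i^2}.$$
In the other cases the posterior does not move. By (A.16), the conditional mean of $\Lambda_i$ given the past is at most $(1+Cr^3)\Lambda_{i-1}$. Hence, for small $c$,
$$\mathbb E_{\bar P}\Lambda_n\le\exp(Cc^3K)\le\exp(m\rho^2/4).$$
Once $\Lambda_i$ exceeds $\bar\Lambda$ it stays constant. By Markov's inequality, this happens with probability at most $\varepsilon$. The event $\mathcal E$ can occur only through case (a), so (A.11) gives $\mathbf P(\mathcal E)\le\varepsilon+Cc^4$.

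Finally, by the chain rule for relative entropy and (A.17),
$$\mathrm{KL}(\bar P\,\|\,P_0)=\sum_{i=1}^n\mathbb E_{\bar P}\Big[-\tfrac12\log(1-\mu_i^2)\,1\{\text{case (c) at }i\}\Big]\lesssim\frac{nr^3}K=c^3 .$$
Pinsker's inequality gives $\mathrm{TV}(\bar P,P_0)\lesssim c^{3/2}$. For small $c$, the right side of (A.12) is thus at least $1-2\alpha-2\varepsilon$. Since $\lambda$ depends only on $L$, replacing $\varepsilon$ by $\varepsilon/2$ proves part (ii). ∎
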